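\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\C}{\mathtt C}
\newcommand{\hC}{\widehat{\mathtt C}}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\BB}{\mathbb B}
\newcommand{\F}{\mathcal F}
\newcommand{\Risk}{\mathcal R}
\newcommand{\dH}{d_{\rm H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pa}{\parallel}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title[Minimax multifunction estimation]{Minimax Multifunction Estimation in a Skorokhod Reflection Problem: the Phase Transition at H\"older Exponent $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A moving convex body of $\R^m$ is estimated, in Hausdorff distance and uniformly on $[T_0,T]$ with $T_0>0$, from $N$ independent paths of an elliptic diffusion reflected in it. We determine the minimax rate when a fixed ball rolls freely inside the body and the motion is $\alpha$-H\"older, for every $\alpha\in(0,1]$. The rate is polynomial for $\alpha>1/2$. It is logarithmic for $\alpha<1/2$, where we also find the exact constant. For $\alpha=1/2$, its exponent varies continuously with the H\"older constant, and is given by the zeros of parabolic cylinder functions.
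\end{abstract}
\maketitle

\section{Introduction}
Suppose that $N$ tracked animals share a territory $\C(t)$, a convex body of $\R^m$ which changes with $t\in[0,T]$. When the territory shrinks, it pushes the animals. When it grows, the new part stays invisible until one of them explores it. How accurately can $\C$ be recovered, given a bound on how fast it moves? As in Marie \cite{M24}, each position is modeled by the Skorokhod reflection problem
\begin{equation}\label{sko}
X_t=\int_0^tb(X_v)dv+\int_0^t\sigma(X_v)dW_v+Y_t\in\C(t),\qquad dY_t=-\mathbf n_t\,d|Y|_t,
\end{equation}
with the starting point taken as the origin. Here:
\begin{itemize}
\item $W$ is an $m$-dimensional Brownian motion for a filtration $(\F_t)$, the maps $b$ and $\sigma$ are Lipschitz, and the matrices $\sigma(x)$ are invertible.
\item $\C$ is convex-body-valued and Hausdorff continuous, and $0\in\C(0)$.
\item $Y$ is continuous and adapted, with $Y_0=0$ and finite variation $|Y|$. For $d|Y|$-almost every $t$, the point $X_t$ lies on $\partial\C(t)$ and $\mathbf n_t$ is an outer unit normal there.
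\end{itemize}
Well-posedness of such stochastic sweeping processes is treated by Castaing et al.\ \cite{CMR16} and Garrido et al.\ \cite{GKV26}. Our upper bounds hold for any solution. Our lower bounds only use $b=0$ and a constant $\sigma$, in which case (\ref{sko}) has exactly one solution for every continuous driving path (\cite{GKV26}, Proposition 3.1 and Corollary 5.3).

We work in the copies-based framework (see Comte and Genon-Catalot \cite{CGC20}): independent copies $X^1,\dots,X^N$ of $X$ are observed, and $(\C,b,\sigma)$ is unknown. The natural estimator is
\[
\hC_N(t):={\rm conv}\{X^1_t,\dots,X^N_t\}.
\]
It was introduced in \cite{M24} for the projected Euler scheme of (\ref{sko}) with a fixed step. At each grid time, \cite{M24} proves consistency for $m=1$, with error $o_\PP(1/N)$ if $\sigma$ is constant, and pointwise consistency for $m>1$ if $\C$ is decreasing. The projection puts positive mass on the boundary, so this rate does not carry over to (\ref{sko}). For fixed domains observed through one reflected Brownian path, rates were obtained by Cholaquidis et al.\ \cite{CFLP16} and by Van Werde and Sanders \cite{VS24}. For a uniform i.i.d.\ sample in a smooth convex body, the convex hull has the rate $(\log N/N)^{2/(m+1)}$ (D\"umbgen and Walther \cite{DW96}).

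We treat Problem (\ref{sko}) itself. Theorem \ref{T0} gives consistency for every continuous $\C$, uniformly on $[T_0,T]$ for any $T_0>0$. Theorems \ref{T1}--\ref{T3} give the minimax rate for this uniform loss when a fixed ball rolls freely in $\C(t)$, $\dH(\C(t),\C(v))\le L|t-v|^\alpha$ and $\sigma\sigma^*\ge s^2{\rm Id}$:
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{l|l}
\alpha<1/2 & (\log N)^{-\alpha/(1-2\alpha)},\text{ with the exact constant}\\
\alpha=1/2,\ m=1 & (\log\log N/N)^{1/\theta(L/s)}\\
\alpha=1/2,\ m\ge2 & (\log N/N)^{2/(m-1+2\theta(L/s))}\\
1/2<\alpha\le1 & (\log N/N)^{2\alpha/(1+(m-1)\alpha)}
\end{array}
\]
Here $\theta(\ell)$ is the index of the parabolic cylinder function whose largest zero is $\ell$. So, at the threshold, the radius of the H\"older ball enters the exponent of the rate. Below the threshold, no estimator has a polynomial rate.

Finally, let us credit the tools. The link between square-root boundaries and the Ornstein--Uhlenbeck spectrum goes back to Breiman \cite{B67}; see \cite{U80,DHSW22} for one-sided boundaries. Burdzy et al.\ \cite{BCS03} studied the singularities that a rough moving boundary creates in the law of reflected Brownian motion. Lemma \ref{track} uses the entropy method (see \cite{BD98}), and concave majorants are a known device for boundary crossing (see \cite{BH05}). Coupling two models until a hitting time also gives the lower bound of \cite{NN26}, for a diffusion coefficient. The main additional ingredients here are a boundary estimate, sharp up to constants, for variable anisotropic $\sigma$ (Lemma \ref{key}), and a count of the times at which a $1/2$-H\"older function is nearly extremal (Subsection \ref{sec1d}).

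\medskip\noindent
{\bf Notations and basic definitions:}
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm, $\BB(x,r)$ is a closed ball, and $\mathbb S$ is the unit sphere.
\item $H(D,u):=\max_{x\in D}\langle x,u\rangle$ for $D$ compact and convex. The Hausdorff distance between two such sets is $\dH(D,D')=\max_{u\in\mathbb S}|H(D,u)-H(D',u)|$.
\item $B$ denotes a standard real Brownian motion.
\item $a_N\asymp a_N'$ means that $a_N/a_N'$ is bounded away from $0$ and $\infty$ for large $N$.
\end{itemize}

\section{Main results}
Fix $T_0\in(0,T)$. Time $0$ has to be excluded because all the paths start from one point. Put
\[
e_N:=\sup_{t\in[T_0,T]}\dH(\hC_N(t),\C(t)).
\]
Consistency requires no assumption beyond those of the model.

\begin{theorem}\label{T0}
In Problem (\ref{sko}), $e_N\to0$ almost surely.
\end{theorem}

For rates, fix $0<r<R$, $0<s\le\Lambda$, $L>0$ and $\alpha\in(0,1]$. Let $\mathcal M$ be the class of the triples $(\C,b,\sigma)$ as in (\ref{sko}) such that:
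\begin{itemize}
\item $\C(t)=G(t)+\BB(0,r)\subset\BB(0,R)$ for every $t$, with $G(t)$ compact and convex;
\item $\dH(\C(t),\C(v))\le L|t-v|^\alpha$ for all $t,v\in[0,T]$;
\item on $\BB(0,R)$, $\|\sigma^{-1}\|_{\rm op}\le1/s$, while $|b|$, $\|\sigma\|_{\rm op}$ and the Lipschitz constants of $b$ and $\sigma$ are at most $\Lambda$.
\end{itemize}
For an estimator $\widetilde\C$ computed from the $N$ complete paths, set
\[
\Risk(\widetilde\C):=\sup_{\mathcal M}\EE\Big(\sup_{t\in[T_0,T]}\dH(\widetilde\C(t),\C(t))\Big)
\quad\text{and}\quad\Risk_N^*:=\inf_{\widetilde\C}\Risk(\widetilde\C).
\]
Below the threshold, the convex hull misses the minimax risk by a factor of exactly $2$, which a dilation removes.

\begin{theorem}\label{T1}
Let $\alpha<1/2$ and
\[
\eps_N:=L(1-\alpha)\left(\frac{\alpha^2(1-\alpha)L^2}{(1-2\alpha)s^2\log N}\right)^{\alpha/(1-2\alpha)}.
\]
In every dimension, as $N\to\infty$,
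\[
\Risk_N^*\sim\Risk\big(\hC_N+\BB(0,\eps_N/2)\big)\sim\eps_N/2
\quad\text{and}\quad\Risk(\hC_N)\sim\eps_N.
\]
\end{theorem}

For $\ell\in\R$, let $\theta(\ell)$ be the lowest Dirichlet eigenvalue of $f\mapsto-f''+xf'$ on $(\ell,\infty)$, in the $L^2$ space of the standard Gaussian measure. Its positive eigenfunction is $e^{x^2/4}\mathrm D_{\theta(\ell)}(x)$, where $\mathrm D_\theta$ is the parabolic cylinder function. The operator is unitarily equivalent to $-d^2/dx^2+(x+\ell)^2/4-1/2$ on $(0,\infty)$. Hence $\theta(\ell)-\ell^2/4$ is a finite infimum of affine functions, and $\theta$ is locally Lipschitz. Moreover, $\theta$ increases to infinity, and the first Hermite polynomials give
\[
\theta(0)=1,\qquad\theta(1)=2,\qquad\theta(\sqrt3)=3.
\]

\begin{theorem}\label{T2}
Let $\alpha=1/2$. Then
\[
\Risk_N^*\asymp\Risk(\hC_N)\asymp
\begin{cases}
(\log\log N/N)^{1/\theta(L/s)}&\text{if }m=1,\\
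(\log N/N)^{2/(m-1+2\theta(L/s))}&\text{if }m\ge2.
\end{cases}
\]
\end{theorem}

In the plane, for instance, the exponent tends to the i.i.d.\ value $2/3$ as $L/s\to0$. It equals $2/5$ for $L=s$ and $2/7$ for $L=\sqrt3s$, and it tends to $0$ as $L/s\to\infty$. Above the threshold, we pool neighboring times:
\[
\hC_{N,\delta}(t):={\rm conv}\{X^i_v:\ i\le N,\ t-\delta\le v\le t\}.
\]

\begin{theorem}\label{T3}
Let $1/2<\alpha\le1$ and $\delta_N:=(\lambda\log N/N)^{2/(1+(m-1)\alpha)}$, where the constant $\lambda$ is large enough in terms of the parameters of $\mathcal M$ and $T_0$. Then
\[
\Risk_N^*\asymp\Risk(\hC_{N,\delta_N})\asymp(\log N/N)^{2\alpha/(1+(m-1)\alpha)}.
\]
\end{theorem}

The estimator $\hC_N$ has no tuning parameter and only uses unlabeled simultaneous positions. By Theorems \ref{T1} and \ref{T2}, it is rate optimal on all the classes with $\alpha\le1/2$ at once, even against estimators using complete paths. All the lower bounds remain true when $b=0$ and $\sigma=s\,{\rm Id}$ are known. Note that the loss includes the final time $T$. The lower bounds use this for $m\ge2$ and in Theorem \ref{T1}.

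\appendix
\section{Proofs}
Unless stated otherwise, $c$ and $K$ are positive constants which depend only on $m$, $T_0$, $T$, $r$, $R$, $s$, $\Lambda$, $L$ and $\alpha$, and may change from line to line. The thresholds implied by the word ``small'' have the same dependence. By convexity,
\begin{equation}\label{mono}
\langle X_v-\varphi(v),dY_v\rangle\le0\quad\text{whenever }\varphi(v)\in\C(v).
\end{equation}
In the class $\mathcal M$, for each $(t,u)\in[0,T]\times\mathbb S$, choose $p=p(t,u)$ such that $\langle p,u\rangle=H(\C(t),u)$ and $\BB(p-ru,r)\subset\C(t)$. Comparing support functions shows that, if $L|t-v|^\alpha\le r$,
\begin{equation}\label{ball}
\BB(z,r)\subset\C(t)\quad\Longrightarrow\quad\BB(z,r-L|t-v|^\alpha)\subset\C(v).
\end{equation}

\subsection{Proof of Theorem \ref{T0}}
We use a bound on the cost of following a selection of $\C$. It is proved in \ref{ptrack}.

\begin{lemma}\label{track}
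Assume that $\C(\cdot)\subset\BB(0,R)$ and that $b,\sigma$ satisfy the bounds defining $\mathcal M$. Let $0<h\le t\le T$, let $\varphi$ be a Lipschitz selection of $\C$ on $[t-h,t]$, and put $\mathcal E:=(2s^2)^{-1}\int_{t-h}^t|\dot\varphi|^2$. There is $K_h$, depending only on $h,m,T,R,s,\Lambda$, such that for $0<\delta\le h\wedge\frac12$ and $\eta\ge\sqrt{2K_h\delta}$,
\[
-\log\PP(|X_t-\varphi(t)|\le\eta)\le\frac{\big(\sqrt{\mathcal E}+K_h\sqrt{\log(1/\delta)}\big)^2}{1-K_h\delta/\eta^2}.
\]
\end{lemma}

By compactness, the assumptions of the lemma hold for some $R,s,\Lambda$. Fix $\eps>0$ and $(t,u)\in[T_0,T]\times\mathbb S$. Choose $x\in{\rm int}(\C(t))$ with $\langle x,u\rangle>H(\C(t),u)-\eps/2$. Then $x\in\C(v)$ for $v$ near $t$. By Lemma \ref{track} with $\varphi\equiv x$, the inequality $\langle X_t,u\rangle>H(\C(t),u)-\eps$ holds with positive probability.

By continuity, there is a deterministic neighborhood of $(t,u)$ such that, with positive probability, this inequality holds on the whole neighborhood. Finitely many such neighborhoods cover $[T_0,T]\times\mathbb S$. Almost surely, each of the corresponding events is realized by some copy. Since $\hC_N(t)\subset\C(t)$, we get $e_N\le\eps$ for large $N$.\qed

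\subsubsection{Proof of Lemma \ref{track}}\label{ptrack}
On $[t-h,t]$, put $\rho_v:=t-v+\delta$, $V:=X-\varphi$ and $\xi:=\dot\varphi-V/\rho-b(X)$. The process $\xi$ is bounded. By Girsanov's theorem, there is a probability $\QQ$ under which
\[
dV=-\rho^{-1}V\,dv+\sigma(X)d\widetilde W+dY,
\]
with $\widetilde W$ a Brownian motion. It\^o's formula for $|V|^2/\rho^2$ and (\ref{mono}) give
\[
\rho_v^{-2}\EE_\QQ|V_v|^2\le4R^2h^{-2}+m\Lambda^2\rho_v^{-1},\quad\text{hence}\quad\EE_\QQ|V_v|^2\le K_h\rho_v.
\]
So $A:=\{|V_t|\le\eta\}$ satisfies $\QQ(A)\ge1-K_h\delta/\eta^2$. The relative entropy of $\QQ$ with respect to $\PP$ is $\mathcal H=\frac12\EE_\QQ\int|\sigma(X)^{-1}\xi|^2$. By Minkowski's inequality, $\sqrt{\mathcal H}\le\sqrt{\mathcal E}+K_h\sqrt{\log(1/\delta)}$. The result follows, after enlarging $K_h$, from the entropy inequality $-\QQ(A)\log\PP(A)\le\mathcal H+\log2$.\qed

\subsection{Proof of Theorem \ref{T1}}
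Two more lemmas are needed, here and in the later subsections. Their proofs are in \ref{posc} and \ref{pradial}. Write
\[
\pi(t,u,\eps):=\PP\big(\langle X_t,u\rangle\ge H(\C(t),u)-\eps\big).
\]

\begin{lemma}\label{osc}
Consider a model of $\mathcal M$, a stopping time $\varrho\le T$, a small $\delta>0$, and $I:=[\varrho,(\varrho+\delta)\wedge T]$.
\begin{enumerate}
\item We have $\EE(\sup_{v\in I}|X_v-X_\varrho|^2\mid\F_\varrho)\le K(\delta+\delta^{2\alpha})$. If $\C$ is nondecreasing, the bound improves to $K\delta$.
\item Let $\alpha\le1/2$ and let $a>0$ be small. Put $\mathcal T_a:=[T_0,T]\cap(T_0+a^{1/\alpha}\mathbb Z)$, and let $\mathcal U_a$ be an $a$-net of $\mathbb S$ with at most $Ka^{1-m}$ points. For every $\eps>0$,
\[
\PP(e_N>\eps+Ka)\le\sum_{(t,u)\in\mathcal T_a\times\mathcal U_a}e^{-N\pi(t,u,\eps)/2}.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{radial}
Let $b=0$, $\sigma=s\,{\rm Id}$ and $\C(t)=\BB(0,g(t))$, where $g$ is continuous with values in $[3R/4,R]$. Put $\mu:=(m-1)s^2/R$. For $0<h\le t\le T$ and $0<\eta\le R/8$,
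\[
\PP(|X_t|\ge R-\eta\mid\F_{t-h})\le K\,\PP\big(sB_\tau+\mu\tau\ge R-g(t-\tau)-\eta,\ \forall\tau\le h\big).
\]
\end{lemma}

For $\eps>0$, define $\tau_\eps$ by $L(1-\alpha)\tau_\eps^\alpha=\eps$, and set
\[
\psi_\eps(\tau):=\begin{cases}\eps+\alpha L\tau_\eps^{\alpha-1}\tau&\text{if }0\le\tau\le\tau_\eps,\\ L\tau^\alpha&\text{if }\tau\ge\tau_\eps.\end{cases}
\]
This function is concave, of class $C^1$, and at least $L\tau^\alpha$. Its energy is
\[
\mathcal I(\eps):=\frac1{2s^2}\int_0^\infty\dot\psi_\eps^2=\frac{\alpha^2(1-\alpha)L^2}{(1-2\alpha)s^2}\,\tau_\eps^{2\alpha-1}.
\]
Thus $\mathcal I(x\eps_N)=x^{-(1-2\alpha)/\alpha}\log N$ for $x>0$. Fix $\kappa\in(0,1)$.

\medskip\noindent{\bf Step 1 (upper bounds).}
Fix $h\le T_0$ with $Lh^\alpha\le r$. By (\ref{ball}), for small $\eps$, the formula $\varphi(t-\tau):=p(t,u)-\psi_\eps(\tau)u$ defines a selection of $\C$ on $[t-h,t]$. Apply Lemma \ref{track} with $\delta=\tau_\eps$ and $\eta=\kappa\eps$. Since $\tau_\eps=o(\eps^2)$ and $\log(1/\tau_\eps)=o(\mathcal I(\eps))$,
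\[
\pi(t,u,(1+\kappa)\eps)\ge e^{-(1+o(1))\mathcal I(\eps)}\quad\text{as }\eps\to0,
\]
uniformly in $t\ge T_0$, in $u$ and on $\mathcal M$. For $\eps=(1+\kappa)\eps_N$, the right-hand side exceeds $N^{-1+c_\kappa}$ for some $c_\kappa>0$. Lemma \ref{osc}.(2) with $a=\kappa\eps_N$ then gives $e_N\le(1+K\kappa)\eps_N$ outside an event of probability $o(\eps_N)$.

When this bound holds, $H(\C(t),u)-H(\hC_N(t),u)\in[0,(1+K\kappa)\eps_N]$ for all $(t,u)$. The dilated estimator then has error at most $(1/2+K\kappa)\eps_N$. Both losses are bounded and $\kappa$ is arbitrary, so the upper bounds follow.

\medskip\noindent{\bf Step 2 (lower bounds).}
Fix $h_*\in(0,T_0]$ with $Lh_*^\alpha\le(R-r)/4$. For a finite set $S\subset[T_0,T]$, put
\begin{equation}\label{gS}
g_S(t):=R-L\big(d(t,S)\wedge h_*\big)^\alpha.
\end{equation}
Take $b=0$, $\sigma=s\,{\rm Id}$, $g=g_{\{T\}}$ and $\eps=(1-\kappa)\eps_N$. The multifunctions $\BB(0,g)$ and $\BB(0,g\wedge(R-\eps))$ define models of $\mathcal M$, at distance $\eps$ at time $T$. Driven by the same noise, the two solutions coincide unless the first one, $X$, reaches $\{|x|\ge R-\eps\}$. Let $q$ be the probability of that event.

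It cannot occur before $T-\delta$, where $\delta:=(\eps/L)^{1/\alpha}$. Apply Lemma \ref{osc}.(1) at the hitting time, noting that $g$ is nondecreasing, and then Lemma \ref{radial}. With $\eps':=\eps+K\sqrt\delta\sim\eps$, we get
\[
q\le2\PP(|X_T|\ge R-\eps')\le K\,\PP\big(sB_\tau+\mu\tau\ge\chi(\tau),\ \forall\tau\in[\tau_{\eps'},h_*]\big),
\]
where $\chi:=\psi_{\eps'}-\eps'$. There is a positive measure on $[\tau_{\eps'},h_*]$ which gives mass $\dot\chi(\tau)$ to $[\tau,h_*]$ for every $\tau\in[0,h_*]$. Integrating against it, the last event implies
\[
s\int_0^{h_*}\dot\chi\,dB+\mu\chi(h_*)\ge\int_0^{h_*}\dot\chi^2=2s^2\mathcal I(\eps')-O(1).
\]
The Gaussian tail bound yields $q\le Ke^{-\mathcal I(\eps')}=o(1/N)$.

So the two samples coincide with probability tending to $1$. By the triangle inequality, $\Risk_N^*\ge(1-o(1))\eps/2$. In the first model, $\hC_N(T)\subset\BB(0,R-\eps)$ with probability tending to $1$, so $\Risk(\hC_N)\ge(1-o(1))\eps$. It remains to let $\kappa\to0$.\qed

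\subsubsection{Proof of Lemma \ref{osc}}\label{posc}
Let $y$ be the projection of $X_\varrho$ onto $G(\varrho)$, and put $z:=y+(1-L\delta^\alpha/r)(X_\varrho-y)$. Then $|z-X_\varrho|\le L\delta^\alpha$, and $z\in\C(v)$ for $v\in I$ by (\ref{ball}). If $\C$ is nondecreasing, take $z:=X_\varrho$ instead. Put $Z:=\sup_{v\in I}|X_v-z|$. By It\^o's formula, (\ref{mono}) and the Burkholder--Davis--Gundy inequality,
\[
\EE(Z^2\mid\F_\varrho)\le|X_\varrho-z|^2+K\delta+K\sqrt\delta\,\EE(Z\mid\F_\varrho).
\]
This gives (1).

For (2), fix $(t,u)\in\mathcal T_a\times\mathcal U_a$. By (1), with probability at least $\pi(t,u,\eps)/2$, a given copy satisfies $\langle X_t,u\rangle\ge H(\C(t),u)-\eps$ and then moves by at most $Ka$ during a time $a^{1/\alpha}$. Suppose that each $(t,u)$ has such a copy. The support functions are $R$-Lipschitz in $u$, and $\C$ moves by at most $La$ during that time. Hence $e_N\le\eps+Ka$, and a union bound concludes.\qed

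\subsubsection{Proof of Lemma \ref{radial}}\label{pradial}
Let $\beta:=\int\langle X/|X|,dW\rangle$, where $X/|X|$ is a fixed unit vector when $X=0$. The process $V_\tau:=s(\beta_t-\beta_{t-\tau})+\mu\tau$, $\tau\le h$, is independent of $\F_{t-h}$ and distributed as $sB_\tau+\mu\tau$. As long as $|X|\ge R/2$ on $[t-\tau,t]$, It\^o's formula gives $|X_t|-|X_{t-\tau}|\le V_\tau$.

Suppose that $|X_t|\ge R-\eta$. At the first $\tau$ with $|X_{t-\tau}|=R/2$, if there is one, $V_\tau\ge3R/8$. Thus $V$ stays above the barrier $R-g(t-\tau)-\eta$ until it hits $3R/8$, or until time $h$ if that comes first. The barrier is at most $R/4$. After hitting $3R/8$, the process $V$ stays above $R/4$ with conditional probability at least $\PP(s\min_{[0,T]}B\ge-R/8)>0$. The strong Markov property of $V$ concludes.\qed

\subsection{Proof of the upper bounds in Theorem \ref{T2} ($m\ge2$) and Theorem \ref{T3}}
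From now on, $\alpha\ge1/2$ and
\[
\ell:=\begin{cases}L/s&\text{if }\alpha=1/2,\\0&\text{if }\alpha>1/2,\end{cases}
\qquad\vartheta:=\theta(\ell),\qquad\nu:=\frac{\vartheta}{2\alpha}+\frac{m-1}2.
\]
The first lemma below collects facts of a classical type on square-root boundaries. The second transfers them to Problem (\ref{sko}). They are proved in \ref{ppers} and \ref{pkey}.

\begin{lemma}\label{pers}
Let $0<a<a'$.
\begin{enumerate}
\item For every continuous $f:[a,a']\to\R$,
\[
\PP\big(B_\tau\ge f(\tau)\sqrt\tau\text{ on }[a,a']\big)\le\exp\Big(-\int_a^{a'}\theta(f(\tau))\frac{d\tau}{2\tau}\Big).
\]
\item Let $J\subset(\ell,\infty)$ be a compact interval of positive length. There is $c_J>0$, depending only on $\ell$ and $J$, such that for $a'\ge2a$ and $x\in J$,
\[
\PP\big(B_\tau>\ell\sqrt\tau\text{ on }[a,a'],\ B_{a'}\in\sqrt{a'}J\mid B_a=x\sqrt a\big)\ge c_J(a/a')^{\vartheta/2}.
\]
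\end{enumerate}
\end{lemma}

\begin{lemma}\label{key}
For every model of $\mathcal M$, $t\in[T_0/2,T]$, $u\in\mathbb S$, every small $\eta>0$ and every $w\in[\eta,\sqrt\eta]$, the point $p=p(t,u)$ satisfies
\[
\PP\big(\langle X_t-p,u\rangle\ge-K\eta,\ |X_t-p|\le Kw\big)\ge c\,\eta^\vartheta w^{m-1}.
\]
\end{lemma}

When $(t,u)$ is fixed, we move the origin to $p$ and write $x^\pa:=\langle x,u\rangle$ and $x^\perp:=x-x^\pa u$. Let $\omega:=L|t-v|^\alpha\le r/2$. Then
\[
\BB(-ru,r-\omega)\subset\C(v)\subset\{x^\pa\le\omega\}.
\]
Let $x\in\partial\C(v)$ with $|x|\le r/2$, and let $\mathbf n$ be an outer unit normal at $x$. The first inclusion gives $|x+ru|\ge\langle\mathbf n,x+ru\rangle\ge r-\omega$. Therefore
\begin{equation}\label{geo}
x^\pa\ge-\omega-|x^\perp|^2/r\quad\text{and}\quad|\mathbf n-u|^2\le2(\omega+|x|)/r.
\end{equation}

\medskip\noindent{\bf The case $\alpha=1/2$.}
Lemma \ref{key} with $\eta=\eps$ and $w=\sqrt\eps$ gives $\pi(t,u,K\eps)\ge c\eps^\nu$. By Lemma \ref{osc}.(2),
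\[
\PP(e_N>K\eps)\le K\eps^{-m-1}e^{-cN\eps^\nu}.
\]
Taking $\eps^\nu$ equal to a large multiple of $\log N/N$ gives $\Risk(\hC_N)\le K(\log N/N)^{1/\nu}$.

\medskip\noindent{\bf The case $\alpha>1/2$.}
Put $\delta:=\delta_N$ and $\eps:=\delta^\alpha$, so that $\eps^\nu=\lambda\log N/N$. Fix $t\in[T_0/2,T-\delta/2]$ and $u\in\mathbb S$. Apply Lemma \ref{key} with $\eta=\sqrt\delta$ and $w=\sqrt\eps$. With probability at least $c\eps^\nu$, we have $X_t^\pa\ge-K\sqrt\delta$ and $|X_t|\le K\sqrt\eps$.

Let $\Xi_v:=\int_t^vb(X)+\int_t^v\sigma(X)dW$ for $v\in[t,t+\delta/2]$. By Lemma \ref{osc}.(1),
\[
\EE\big(\sup\nolimits_v|\Xi_v-\sigma(X_t)(W_v-W_t)|^2\mid\F_t\big)\le K\delta^2.
\]
So for every $K_1$ there is $K_2$ such that, for small $\delta$, the event
\[
\Xi^\pa_{t+\delta/2}\ge K_1\sqrt\delta,\qquad\sup\nolimits_v|\Xi_v|\le K_2\sqrt\delta
\]
has conditional probability bounded below. If $K_1$ is large, the two events together force $X_t+\Xi_{t+\delta/2}\notin\C(t+\delta/2)$. Hence $X$ touches the boundary during $[t,t+\delta/2]$. At the first contact, $|X_v|=|X_t+\Xi_v|\le K\sqrt\eps$, and (\ref{geo}) gives $X_v^\pa\ge-K\eps$.

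Now let $t$ range over a grid of mesh $\delta/2$ and $u$ over $\mathcal U_\eps$. Every window of length $\delta$ contains a cell of the grid. So, outside an event of probability at most $K\delta^{-1}\eps^{1-m}N^{-c\lambda}$,
\[
-K\eps\le H(\hC_{N,\delta}(t),u)-H(\C(t),u)\le L\eps\quad\text{on }[T_0,T]\times\mathbb S.
\]
For large $\lambda$, this gives $\Risk(\hC_{N,\delta})\le K\eps$.\qed

\subsubsection{Proof of Lemma \ref{pers}}\label{ppers}
The process $e^{-y/2}B_{e^y}$ is a stationary Ornstein--Uhlenbeck process, with generator $\frac12(f''-xf')$. Its semigroup $P^l_y$ killed below the level $l$ is self-adjoint on the Gaussian $L^2$ space, with norm $e^{-\theta(l)y/2}$.

For (1), bound $f$ from below by a step function with values $l_1,\dots,l_k$, on intervals of logarithmic lengths $y_1,\dots,y_k$. The probability is at most
\[
\langle1,P^{l_1}_{y_1}\cdots P^{l_k}_{y_k}1\rangle\le e^{-\sum_i\theta(l_i)y_i/2}.
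\]
Then refine the partition.

For (2), put $y:=\log(a'/a)$ and let $f_0$ be the normalized positive eigenfunction. The kernel of $P^\ell_{\log2}$ is continuous and positive on $J\times J$. By the spectral theorem,
\[
P_y^\ell\mathbf 1_J(x)\ge c_J\langle\mathbf 1_J,P^\ell_{y-\log2}\mathbf 1_J\rangle\ge c_Je^{-\vartheta y/2}\langle\mathbf 1_J,f_0\rangle^2,
\]
which is the claim.\qed

\subsubsection{Proof of Lemma \ref{key}}\label{pkey}
We compare $X$ with a Gaussian process having frozen coefficients. The errors are canceled, scale by scale, by a drift of bounded energy. The origin is at $p$.

Let $\gamma_1:=9/16$ if $\alpha=1/2$ and $\gamma_1:=\alpha\wedge\frac9{16}$ otherwise, and fix $\gamma\in(1/2,\gamma_1)$. Let $h\le T_0/4$ be a small constant. It is fixed only in Step 4, and until then $c$ and $K$ do not depend on it. Put $\tau_k:=2^{-k}h$. After multiplying $\eta$ and $w$ by factors in $[1,\sqrt2]$, we may assume that $\eta^2=\tau_n$. For small $\eta$, we have $n\ge1$ and $w\le\sqrt h$. Set
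\[
I_k:=[t-\tau_k,t-\tau_{k+1}]\ \ (k<n),\qquad I_n:=[t-\tau_n,t],\qquad\rho(v):=(t-v)\vee\eta^2.
\]
On $I_k$, we have $\tau_k/2\le\rho\le\tau_k$.

\medskip\noindent{\bf Step 1 (change of measure).}
The point $-L(2h)^\alpha u$ belongs to $\C(v)$ for $v\in[t-2h,t-h]$. By Lemma \ref{track},
\[
\Omega_0:=\{|X_{t-h}+L(2h)^\alpha u|\le h\}\quad\text{satisfies}\quad\PP(\Omega_0)\ge c_h>0,
\]
uniformly in $t$, in $u$ and on $\mathcal M$. Define, successively on $I_0,\dots,I_n$,
\begin{gather*}
\xi_v:=\frac{\tau_k^\gamma u-D_{t-\tau_k}\mathbf 1_{|D_{t-\tau_k}|\le\tau_k^\gamma}}{|I_k|},\qquad
\zeta_v:=\sigma(X_v)^{-1}\xi_v,\\
\widetilde W_v:=W_v-\int_{t-h}^v\zeta,\qquad Z_v:=\sigma(p)(\widetilde W_v-\widetilde W_{t-h}),\qquad D_v:=X_v^\perp-Z_v^\perp.
\end{gather*}
Then $\int_{I_k}|\zeta|^2\le K\tau_k^{2\gamma-1}$. By Girsanov's theorem, $\widetilde W$ is a Brownian motion under a probability $\QQ$ which equals $\PP$ on $\F_{t-h}$, and
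\begin{equation}\label{dens}
\frac{d\PP}{d\QQ}=\exp\Big(-\int_{t-h}^t\langle\zeta,d\widetilde W\rangle-\frac12\int_{t-h}^t|\zeta|^2\Big).
\end{equation}
Let $\varrho$ be the first $v\in[t-h,t]$ at which $|X_v|\ge2\rho(v)^{1/4}$ or $|D_v|\ge\rho(v)^\gamma$, with $\varrho:=t$ if there is none. Put $M_v:=\int_{t-h}^{v\wedge\varrho}(\sigma(X)-\sigma(p))d\widetilde W$. On $[t-h,\varrho]$,
\begin{equation}\label{dec}
dX=dZ+\xi\,dv+dY+dM+b(X)dv.
\end{equation}

\medskip\noindent{\bf Step 2 (a favorable event).}
Let $s_u:=|\sigma(p)^*u|\in[s,\Lambda]$. Under $\QQ$, the process $B_\tau:=(Z_t^\pa-Z^\pa_{t-\tau})/s_u$ is a standard Brownian motion on $[0,h]$. With $J:=[2L/s,2L/s+1]$, let $A$ be the event
\[
B_\tau\ge-\eta\text{ on }[0,\eta^2],\quad B_\tau\ge\ell\sqrt\tau\text{ on }[\eta^2,h],\quad B_h\in\sqrt hJ,\quad|Z_t^\perp|\le w.
\]
It is independent of $\F_{t-h}$. Gaussian regression gives $Z^\perp=\mathbf aZ^\pa+Z^\circ$, where $|\mathbf a|\le K$ and $Z^\circ$ is a Brownian motion in $u^\perp$, independent of $Z^\pa$. The covariance of $Z^\circ$ is a Schur complement of $\sigma(p)\sigma(p)^*$, so its eigenvalues lie in $[s^2,\Lambda^2]$.

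Condition on $Z^\pa$ and use Lemma \ref{pers}.(2). With $q:=(\eta/\sqrt h)^\vartheta(w/\sqrt h)^{m-1}$, we get $\QQ(A)\ge cq$. In the same way, Lemma \ref{pers}.(1) on $[\eta^2,\tau_k]$ gives
\begin{equation}\label{cond}
\QQ(A\mid\F_{t-\tau_k})\le K2^{k(\vartheta+m-1)/2}q\qquad(k\le n).
\end{equation}
Also, $\mathbf 1_A\le1\le2^{n(\vartheta+m-1)/2}q$ because $w\ge\eta$.

Let $E_k$ be the event that at least one of the following inequalities fails:
\[
\mathop{\rm osc}_{I_k}Z\le\tau_k^{7/16},\qquad\mathop{\rm osc}_{I_k}M\le\tau_k^{2/3},\qquad\Big|\int_{I_k}\langle\zeta,d\widetilde W\rangle\Big|\le\tau_k^{(2\gamma-1)/4}.
\]
The quadratic variations of these three martingales on $I_k$ are at most $K\tau_k$, $K\tau_k^{3/2}$ and $K\tau_k^{2\gamma-1}$. The exponential martingale inequality gives
\[
\QQ(E_k\mid\F_{t-h})\le K\exp(-c\tau_k^{1/2-\gamma}).
\]
Conditioning at the right endpoint of $I_k$ and using (\ref{cond}), we obtain
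\[
\sum_{k=0}^n\QQ(\Omega_0\cap A\cap E_k)\le Kq\,\PP(\Omega_0)\sum_{k\ge0}2^{k(\vartheta+m-1)/2}\exp\big(-c(2^k/h)^{\gamma-1/2}\big).
\]
The last series tends to $0$ with $h$. So, for small $h$, the event $\Omega_1:=(\Omega_0\cap A)\setminus\bigcup_kE_k$ satisfies $\QQ(\Omega_1)\ge cq\,\PP(\Omega_0)$. The density (\ref{dens}) is bounded below on $\Omega_1$, hence
\begin{equation}\label{om1}
\PP(\Omega_1)\ge cq\,\PP(\Omega_0).
\end{equation}

\medskip\noindent{\bf Step 3 (pathwise estimates on $\Omega_1$).}
For small $h$, we have $\varrho>t-h$. Let $v\in I_k$ with $v\le\varrho$. Summing the oscillations of $Z$ and using $|D_v|\le\tau_k^\gamma$, we get
\begin{equation}\label{tang}
|Z_t-Z_v|\le K\tau_k^{7/16}\quad\text{and}\quad|X_v^\perp|\le w+K\tau_k^{7/16}.
\end{equation}
Let $v_0$ be the last time in $[t-h,v]$ at which $X$ is on the boundary, with $v_0:=t-h$ if there is none. Let $j$ be such that $v_0\in I_j$, and put $\tau:=t-v_0$. We claim that
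\begin{equation}\label{last}
X^\pa_{v_0}+s_uB_\tau\ge-K\eta-K\tau_j^{\gamma_1}.
\end{equation}
If $v_0$ is a contact time, then (\ref{geo}), (\ref{tang}) and $w^2\le\eta$ give $X^\pa_{v_0}\ge-L\tau^\alpha-K\eta-K\tau_j^{7/8}$. On $A$, we have $s_uB_\tau\ge s\ell\sqrt\tau-K\eta$. Moreover, $L\tau^\alpha-s\ell\sqrt\tau\le L\tau_j^{\gamma_1}$ by the choice of $\ell$ and $\gamma_1$. This proves (\ref{last}) in that case. Without contact, (\ref{last}) follows from $X^\pa_{t-h}\ge-L\sqrt{2h}-h$ and $s_uB_h\ge2L\sqrt h$.

The process $Y$ is constant on $[v_0,v]$, and $M+\int b(X)$ oscillates there by at most $K\tau_j^{2/3}$. By (\ref{dec}) and (\ref{last}),
\[
X_v^\pa\ge-K\eta+\Big(\int_{v_0}^t\xi^\pa-K\tau_j^{\gamma_1}\Big)-\int_v^t\xi^\pa-(Z_t^\pa-Z_v^\pa).
\]
If $j<n$, then $\int_{v_0}^t\xi^\pa\ge\tau_{j+1}^\gamma\ge K\tau_j^{\gamma_1}$ for small $h$. If $j=n$, then $\tau_j^{\gamma_1}\le\eta$. In both cases,
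\begin{equation}\label{norm}
X_v^\pa\ge-K\eta-\int_v^t\xi^\pa-(Z_t^\pa-Z_v^\pa).
\end{equation}
Since also $X_v^\pa\le L\tau_k^\alpha$, it follows that $|X_v^\pa|\le K\tau_k^{7/16}$.

By (\ref{dec}), the increment of $Y^\pa$ over $I_k\cap[t-h,\varrho]$ is therefore at most $K\tau_k^{7/16}$ in absolute value. On that interval, (\ref{geo}) gives $|\mathbf n-u|\le K\tau_k^{1/8}\le1/2$. So the variation of $Y$ there is at most $K\tau_k^{7/16}$, and that of $Y^\perp$ is at most $K\tau_k^{9/16}$. The truncation in $\xi$ is inactive up to time $\varrho$. Projecting (\ref{dec}) onto $u^\perp$ thus gives
\[
\Big|D_v-\Big(1-\frac{v-(t-\tau_k)}{|I_k|}\Big)D_{t-\tau_k}\Big|\le K\tau_k^{9/16}.
\]
The factor in front of $D_{t-\tau_k}$ vanishes at the right endpoint of $I_k$, and $|D_{t-h}|\le h$. Hence $|D_v|\le K\tau_k^{9/16}$, with $K$ independent of $k$.

\medskip\noindent{\bf Step 4 (conclusion).}
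Fix $h$ small enough. Since $w\le\sqrt\eta\le\rho^{1/4}$, Step 3 shows that on $\Omega_1$, for all $v\in[t-h,\varrho]$,
\[
|D_v|\le K\rho(v)^{9/16}<\rho(v)^\gamma\quad\text{and}\quad|X_v|\le w+K\rho(v)^{7/16}<2\rho(v)^{1/4}.
\]
By continuity, $\varrho=t$. Then (\ref{norm}) gives $-K\eta\le X_t^\pa\le0$, and $|X_t^\perp|\le w+|D_t|\le2w$. The lemma follows from (\ref{om1}).\qed

\subsection{Proof of the upper bound in Theorem \ref{T2} ($m=1$)}\label{sec1d}
A plain union bound would give $\log N$ instead of $\log\log N$. We show that the boundary is hard to reach only when its past is nearly extremal at most scales, and that there are few such times.

By symmetry, it is enough to treat $u=1$ and $\sigma>0$. Put $F(x):=\int_0^x1/\sigma$ and $\Phi(t):=F(\max\C(t))$. The function $\Phi$ is $1/2$-H\"older with constant $\ell$. For $t\ge T_0$ and $\tau\le T_0$, set
\[
f_t(\tau):=\Phi(t)-\Phi(t-\tau)\quad\text{and}\quad\Gamma_t(\tau):=\ell\sqrt\tau-f_t(\tau)\ge0.
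\]
Let $\tau_k:=2^{-k}T_0$, let $\eta:=\sqrt{\tau_n}$ be small, and define
\[
\mathcal K(t):=\{k\in\{1,\dots,n\}:\ \Gamma_t(d)\ge\ell\sqrt d/4\text{ for some }d\in[\tau_k,\tau_{k-1}]\}.
\]

\medskip\noindent{\bf Step 1 (reduction to a Brownian event).}
The derivative $F'$ is Lipschitz. By the It\^o--Tanaka formula,
\[
dF(X)=dW+\beta\,dv+dY/\sigma(X)\quad\text{with }|\beta|\le\mu',
\]
for a constant $\mu'$. Fix $J=[j_0,j_0+1]$ with $j_0>\ell$ and $j_0\sqrt{T_0}\ge2R/s$. Consider the event
\[
A:=\{B\ge-\eta\text{ on }[0,\eta^2],\ B\ge f_t\text{ on }[\eta^2,T_0],\ B_{T_0}\in\sqrt{T_0}J\}.
\]
Suppose that the path $\widetilde B_\tau:=W_t-W_{t-\tau}-\mu'\tau$ satisfies these conditions. Let $t-\tau$ be the last contact of $X$ with the upper endpoint during $[t-T_0,t]$. Afterwards $Y$ is nondecreasing, so
\[
\Phi(t)-F(X_t)\le f_t(\tau)-\widetilde B_\tau\le(1+\ell)\eta.
\]
If there is no such contact, then $\Phi(t)-F(X_t)\le2R/s-\widetilde B_{T_0}\le0$. The Cameron--Martin density which removes the drift $\mu'$ is bounded below on $A$. Hence $\pi(t,1,K\eta)\ge c\,\PP(A)$.

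\medskip\noindent{\bf Step 2 (the gain from each scale).}
We prove that
\begin{equation}\label{gain}
\PP(A)\ge c\eta^\vartheta(1+\#\mathcal K(t)).
\end{equation}
Lemma \ref{pers}.(2) gives $\PP(A)\ge c\eta^\vartheta$. Let $k\in\mathcal K(t)$ with $3\le k\le n-2$, and let $d$ be as in the definition of $\mathcal K(t)$. Let $A_k\subset A$ be the event where, in addition, $B_d<\ell\sqrt d$ and $B_\tau>\ell\sqrt\tau$ on $[\eta^2,T_0]\setminus(\tau_{k+1},\tau_{k-2})$.

The function $\Gamma_t$ is $1/2$-H\"older with constant $2\ell$. So $\Gamma_t(\tau)\ge\ell\sqrt{\tau_k}/8$ when $|\tau-d|\le\tau_k/256$. Rescale so that $\tau_k=1$, and consider the following conditions on $[1/2,4]$:
\[
B_\tau>\ell\sqrt\tau-\tfrac\ell8\mathbf 1_{|\tau-d|\le1/256},\qquad B_d<\ell\sqrt d,\qquad B_4\in2J.
\]
Uniformly in $d\in[1,2]$ and in the starting value $B_{1/2}\in J/\sqrt2$, they hold on a tube of fixed width around a path with bounded Lipschitz constant. By the Cameron--Martin theorem, their conditional probability is at least $c$.

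Applying Lemma \ref{pers}.(2) on $[\eta^2,\tau_{k+1}]$ and on $[\tau_{k-2},T_0]$, we obtain $\PP(A_k)\ge c\eta^\vartheta$. The events $A_k$ with $k$ in one residue class modulo $3$ are disjoint. This proves (\ref{gain}).

\medskip\noindent{\bf Step 3 (counting the difficult times).}
Let $t'<t$ be points of $\mathcal T_\eta$ with $d:=t-t'\le T_0$. Since $f_t(d)+f_{t'}(d)=\Phi(t)-\Phi(t-2d)\le\ell\sqrt{2d}$,
\[
\Gamma_t(d)+\Gamma_{t'}(d)\ge(2-\sqrt2)\ell\sqrt d\ge\ell\sqrt d/2.
\]
So, if $\mathcal K(t)=\mathcal K(t')=\mathcal K$, then $d\in\bigcup_{k\in\mathcal K}[\tau_k,2\tau_k]$.

A subset of $\R$ whose mutual distances all lie in this union has at most $3^{\#\mathcal K}$ points. Indeed, with $k=\min\mathcal K$, it splits into three parts of diameter less than $\tau_k$, and induction applies to each part with $\mathcal K\setminus\{k\}$. Hence at most $K3^{\#\mathcal K}$ points $t\in\mathcal T_\eta$ satisfy $\mathcal K(t)=\mathcal K$.

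\medskip\noindent{\bf Step 4 (conclusion).}
With $x:=cN\eta^\vartheta$, Lemma \ref{osc}.(2) and the previous steps give
\[
\PP(e_N>K\eta)\le K\sum_{\mathcal K\subset\{1,\dots,n\}}3^{\#\mathcal K}e^{-x(1+\#\mathcal K)}=Ke^{-x}(1+3e^{-x})^n.
\]
Define $\eta_N$ by $cN\eta_N^\vartheta=\log\log N$. For $\eta\ge\eta_N$, we have $n\le K\log N$ and $e^{-x}\le1/\log N$. Thus $\PP(e_N>K\eta)\le Ke^{-cN\eta^\vartheta}$. Summing over the geometric sequence of admissible values of $\eta$, and using $e_N\le2R$, gives $\EE(e_N)\le K\eta_N$.\qed

\subsection{Proof of the lower bounds in Theorems \ref{T2} and \ref{T3}}
Take $b=0$ and $\sigma=s\,{\rm Id}$. A path $X$ \emph{visits} a set $D\subset[0,T]\times\R^m$ if $(t,X_t)\in D$ for some $t$. The next lemma, proved in \ref{pcube}, replaces likelihood computations by a coupon collector argument.

\begin{lemma}\label{cube}
For each large $N$, consider $\eps>0$, an integer $M$, disjoint closed sets $D_1,\dots,D_M\subset[0,T]\times\R^m$, and multifunctions $\C^\omega$, $\omega\in\{0,1\}^M$, defining models of $\mathcal M$ with solutions $X^\omega$. Assume that $M\to\infty$, $M\le N$, and that:
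\begin{enumerate}
\item[(a)] if $\omega$ and $\omega'$ differ exactly at $j$, then $\sup_{[T_0,T]}\dH(\C^\omega,\C^{\omega'})\ge\eps$, and the graphs of $\C^\omega$ and $\C^{\omega'}$ coincide outside $D_j$;
\item[(b)] $\PP(X^0\text{ visits }D_j)\le\log M/(4N)$ for every $j$;
\item[(c)] for every $\omega$, given the past at the first visit of $X^\omega$ to $\bigcup_jD_j$, the probability of visiting a second $D_j$ is at most $q$, where $qM\log M\to0$.
\end{enumerate}
Then $\Risk_N^*\ge(1-o(1))\eps/2$.
\end{lemma}

Let $\kappa\in(0,1)$ be a small constant, on which $c$ and $K$ do not depend. Choose $M$ and the times $t_1,\dots,t_M$ as follows:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|l|l}
m\ge2&M=\lfloor N^\kappa\rfloor&t_j=T\\
m=1,\ \alpha>1/2&M=\lfloor N^\kappa\rfloor&t_j=T_0+j(T-T_0)/M\\
m=1,\ \alpha=1/2&M=\lfloor\kappa\log N\rfloor&t_j=T_0+2^{-j}(T-T_0)
\end{array}
\]
Let $S:=\{t_1,\dots,t_M\}$ and $\C^0:=\BB(0,g_S)$, with $g_S$ as in (\ref{gS}). Put
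\[
\eps:=(\kappa\log M/N)^{1/\nu},\qquad\delta:=(\eps/L)^{1/\alpha},\qquad\eta:=\sqrt\delta,\qquad t_j^+:=(t_j+\delta)\wedge T.
\]
In each case, $\eps$ has the order of the announced rate. For large $N$, we have $\eps\le L\eta$ and $\eta\le K\sqrt\eps\le N^{-c}$. It suffices to check the assumptions of Lemma \ref{cube}.

\medskip\noindent{\bf Step 1 (a radial estimate).}
For each fixed $K_1$, we show that
\begin{equation}\label{rad}
\PP\big(|X^0_{t_j^+}|\ge R-K_1\eta\big)\le K\eta^\vartheta.
\end{equation}
Replacing $t_j^+$ by $t_j$ changes the barrier of Lemma \ref{radial} by at most $\eps\le L\eta$. So the left-hand side is at most $K\,\PP(B_\tau\ge f(\tau)\sqrt\tau\text{ on }[\eta^2,h_*])$, where
\[
f(\tau):=\ell\sqrt{d(t_j-\tau,S)/\tau}-K\eta/\sqrt\tau-K\sqrt\tau.
\]
The function $f$ is uniformly bounded, and $\int_{\eta^2}^{h_*}|f(\tau)-\ell|\,d\tau/\tau\le K$. This is immediate if $\ell=0$ or $S=\{T\}$. In the remaining case, put $a:=t_j-T_0$. Then $d(t_j-\tau,S)$ lies in $[0,\tau]$, equals $\tau$ for $\tau\le a/4$, and is at least $\tau-a$ for $\tau\ge a$. Therefore
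\[
\int_0^{h_*}\Big(1-\sqrt{d(t_j-\tau,S)/\tau}\Big)\frac{d\tau}\tau\le\log4+\int_a^\infty\frac a{\tau^2}d\tau=\log4+1.
\]
Since $\theta$ is locally Lipschitz, Lemma \ref{pers}.(1) gives (\ref{rad}).

\medskip\noindent{\bf Step 2 (the case $m\ge2$).}
Choose $u_1,\dots,u_M\in\mathbb S$ at mutual distances at least $1/M$, and take $\kappa$ so small that $M\sqrt\eps\to0$. Set $\C^\omega(t):=G^\omega(t)+\BB(0,r)$, where
\[
G^\omega(t):=\BB(0,g_S(t)-r)\cap\bigcap_{j:\,\omega_j=1}\{y:\langle y,u_j\rangle\le R-r-\eps\}.
\]
The half-spaces contain $0$, so radial scaling gives $\dH(G^\omega(t),G^\omega(v))\le|g_S(t)-g_S(v)|$. Thus these models belong to $\mathcal M$. Moreover, $H(\C^\omega(T),u_j)=R-\eps\omega_j$.

Let $\omega$ and $\omega'$ differ exactly at $j$, with $\omega_j=0$, and let $x\in\C^\omega(t)\setminus\C^{\omega'}(t)$. Then $t\ge T-\delta$ and $|x|\ge R-\eps$. The projection $y$ of $x$ onto $G^\omega(t)$ is not in $G^{\omega'}(t)$. Hence $\langle y,u_j\rangle>R-r-\eps$, and $|y-(R-r)u_j|\le K\sqrt\eps$. No linear constraint of $G^\omega(t)$ is active at $y$, so $x$ is a positive multiple of $y$. Therefore (a) holds with the disjoint sets
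\[
D_j:=[T-\delta,T]\times\{x:\ |x|\ge R-\eps,\ |x-Ru_j|\le K\sqrt\eps\}.
\]
Apply Lemma \ref{osc}.(1) at the first visit to $D_j$. By (\ref{rad}) and the rotation invariance of the law of $X_T^0$,
\begin{align*}
\PP(X^0\text{ visits }D_j)&\le2\PP\big(|X_T^0|\ge R-K\eta,\ |X_T^0-Ru_j|\le K\sqrt\eps\big)\\
&\le K\eta^\vartheta\eps^{(m-1)/2}\le K\kappa\log M/N.
\end{align*}
This gives (b) for small $\kappa$. A second visit requires a displacement of at least $R/(2M)$ within time $\delta$. By Lemma \ref{osc}.(1), we can take $q=K\delta M^2$, and (c) holds for small $\kappa$.

\medskip\noindent{\bf Step 3 (the case $m=1$).}
The minimal spacing $d_*$ of $S$ is at least $cN^{-\kappa}$, so $\delta=o(d_*)$ for small $\kappa$. Set $\C^\omega:=[-g^\omega,g^\omega]$, where
\[
g^\omega(t):=R-L\Big(h_*\wedge\min_j\big(|t-t_j|\vee\delta\omega_j\big)\Big)^\alpha,
\]
and let $D_j:=[t_j-\delta,t_j^+]\times\{|x|\ge R-\eps\}$. The expression raised to the power $\alpha$ is $1$-Lipschitz, so these models belong to $\mathcal M$. Condition (a) is clear. Condition (b) follows from Lemma \ref{osc}.(1) and (\ref{rad}), as in Step 2.

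For (c), put $h:=h_*\wedge(d_*/2)$. Apply Lemma \ref{osc}.(1), then Lemma \ref{radial} with the trivial bound $g^\omega\le R$, and then Lemma \ref{pers}.(1) with $f(\tau)=-K\eta/\sqrt\tau-K\sqrt\tau$. Since $\theta(0)=1$,
\[
\PP\big(X^\omega\text{ visits }D_j\mid\F_{t_j^+-h}\big)\le K\eta/\sqrt h.
\]
Any visit to a set $D_i$ with $t_i<t_j$ occurs before $t_j^+-h$. So we can take $q=KM\eta N^{\kappa/2}$, and (c) holds for small $\kappa$.\qed

\subsubsection{Proof of Lemma \ref{cube}}\label{pcube}
Drive all the models by the same $N$ Brownian motions, and let $\omega$ be uniform and independent of them. Normal cones are local and $D_j$ is closed. By (a) and uniqueness, a solution is therefore unchanged by a flip of $\omega_j$ as long as it has not visited $D_j$. In particular, the first set visited by a given copy does not depend on $\omega$.

Let $p_j$ be the probability that this first set is $D_j$. Let $V$ count the indices $j$ such that $D_j$ is the first set of no copy. By (b),
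\[
\EE(V)=\sum_j(1-p_j)^N\ge\sum_je^{-2Np_j}\ge\sqrt M.
\]
Also ${\rm var}(V)\le\EE(V)$, because $1-p_i-p_j\le(1-p_i)(1-p_j)$. Hence $\PP(V=0)\le M^{-1/2}$. By (b) and (c), the probability that some copy visits two sets is at most $qM\log M$. So the event $U$ that some $D_j$ is visited by no copy has probability tending to $1$.

On $U$, flip $\omega_j$ for the smallest such $j$. This leaves the data unchanged, and thus defines a measure-preserving involution of $U$. By (a) and the triangle inequality, the losses of any estimator at two paired points add up to at least $\eps$. Its Bayes risk is therefore at least $\eps\,\PP(U)/2$.\qed

\end{document}
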